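# Tight Approximability of Agony-bounded Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Before causal structures can be learned from propagation traces, the traces should be split into groups that agree on who influences whom. Bonchi, Gullo, Mishra and Ramazzotti formalized this task as Agony-bounded Partitioning: split $N$ DAGs into the fewest groups of size at most $K$ whose union graphs are connected and have small agony. They proved the problem NP-hard and stated approximation guarantees logarithmic in $K$.

We determine its polynomial-time approximability up to an additive constant. Leaving every DAG alone gives ratio $K$. We show that ratio $K-c$ is achievable for every constant $c$ and all $K>2c$, whereas $K-\omega(1)$ is not, unless $\mathrm{FPT}=\mathrm{W}[1]$. Under the Strong Exponential Time Hypothesis, the exponent of $N$ in the running time of our algorithm is within one of optimal for large $K$. We also prove that it is NP-hard to tell whether two groups suffice or $(1-\varepsilon)N$ are needed. The lower bounds hold for every fixed agony threshold. In particular, the logarithmic guarantees do not hold for the problem as defined.

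## 1 Introduction

Information spreading through a social network leaves traces, each of which can be represented by a directed acyclic graph (DAG). Traces on different topics may order the same users in opposite ways, so pooling them can hide the underlying influence relations. Bonchi *et al.* [2] therefore begin their causal analysis by partitioning the traces. Each group must contain at most $K$ traces and have a connected union graph. That graph must also be nearly hierarchical, in the sense that its *agony* [8] is at most a threshold $\eta$.

They prove that minimizing the number of groups is NP-hard [2, Theorem 1], using a threshold $\eta$ that grows with the instance. They also state a $\log K$ guarantee for an exponential-time algorithm, and a $(\log K)/\alpha$ guarantee for a sampling algorithm with parameter $\alpha$ [2, Theorems 2 and 3]. Here we strengthen their hardness theorem to an optimal inapproximability theorem.

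**Challenges and contributions.** Agony and size can only decrease when a trace leaves a group, but connectedness may be lost. The problem therefore behaves very differently from Set Cover. The right benchmark turns out to be the partition into singletons, which has ratio $K$, and the question is how much can be subtracted from $K$.

A lower bound of this precision needs a reduction with no slack. Yes-instances must split exactly into groups of size $K$, while no-instances must leave almost every trace alone. We obtain this by tiling the input with translates of a Reed–Solomon codeword, and by letting directed cycles do the decoding.

Let $N$ be the number of DAGs and $m$ the largest size of a DAG. Our results hold for every fixed $\eta\ge0$.

- Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm has ratio $K-g(K)$ for an unbounded computable function $g$ (Theorem 1).
- Under the Strong Exponential Time Hypothesis (SETH), for fixed $K>h\ge2$, no ratio below $K-h+1$ is achievable in time $N^{h-\varepsilon}m^{O(1)}$ (Theorem 2).
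- The ratios $K-K^{\varepsilon}$ and $(1/2-\varepsilon)N$ are NP-hard to achieve. So is $(1/\mathrm e-\varepsilon)K$, for every sufficiently large *fixed* $K$ (Theorem 3).
- For $2\le h<K$, a deterministic algorithm running in time $N^{h+1}(hm)^{O(1)}$ has ratio $K-\max\{h/2,\ hK/(K+2h)\}$ (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the problem and proves the lower bounds. Section 5 presents the algorithm, and Section 6 lists what remains open.

## 2 Related Work

Gupte *et al.* [8] introduce agony and compute it in polynomial time. Tatti [15] gives a faster method. Breitkopf *et al.* [3] study the parameterized complexity of a temporal version of agony, which is a ranking problem rather than a partitioning problem. We know of no improvement on the results of Bonchi *et al.* [2] for Agony-bounded Partitioning. The idea of spreading a directed cycle over several DAGs, so that only certain unions close it, comes from their reduction. Adamaszek and Popa [1] prove polynomial-factor hardness for a related problem, partitioning a colored graph into few connected parts with no repeated color.

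The technique closest to Theorems 1 and 2 is due to Marx [13, Theorem 9]. He proves that Threshold Set has no fixed-parameter approximation by encoding a clique with a Reed–Solomon code, so that a few symbols reveal the whole solution. We borrow that idea. We add a free constant coefficient, which turns one large feasible set into an exact partition. We also implement the decoder by small propagation graphs, which yields the SETH bound. Lin [12] and Bukh *et al.* [4] create gaps of a similar kind for set-intersection problems.

Theorem 3 reduces from results of Zuckerman [16], Holmerin [9] and Feige [6]. Our algorithm is in the tradition of local search for packing problems [10].

## 3 Preliminaries

**Input data.** We use the model of [2]. There is a directed social graph $G$. A propagation assigns times to some nodes of $G$. Its DAG consists of these nodes and all arcs $(u,v)$ of $G$ between them for which $u$ is earlier than $v$. The dummy source of [2] is excluded from union graphs there, so we omit it. Every acyclic induced subgraph of $G$ is the DAG of a propagation: take a topological order as the times.

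The input is a set $\mathbb D$ of $N$ such DAGs, each with at most $m$ nodes and arcs in total. For $S\subseteq\mathbb D$, let $G(S)$ be the union of the DAGs in $S$. Each input DAG is assumed weakly connected. This is implicit in [2], where singleton groups are always feasible.

**Hierarchical structure.** The agony of a directed graph $G'=(V',A')$ is

$$a(G')=\min_{r:V'\to\mathbb N}\ \sum_{(u,v)\in A'}\max\{r(u)-r(v)+1,\,0\}.$$

It is computable in polynomial time [8], does not increase on subgraphs, and is zero on DAGs. A graph with a directed cycle of length $\ell$ has agony at least $\ell$, because the terms $r(u)-r(v)+1$ sum to $\ell$ around the cycle.

**Complexity assumptions.** Unless $\mathrm{FPT}=\mathrm{W}[1]$, one cannot decide whether an $n$-vertex graph has an $h$-clique in time $f(h)n^{O(1)}$ for any computable $f$ [5]. SETH [11] asserts that for every $\delta>0$ there is a $d$ such that $d$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

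## 4 Problem statement

### 4.1 Partitioning into connected groups

Call a nonempty set $S\subseteq\mathbb D$ *valid* if $|S|\le K$, $a(G(S))\le\eta$, and $G(S)$ is weakly connected.

**Problem 1** (Agony-bounded Partitioning [2]). *Given $\mathbb D$ and integers $K\ge1$ and $\eta\ge0$, partition $\mathbb D$ into as few valid sets as possible.*

Write $\mathrm{OPT}$ for the minimum. Since $\mathrm{OPT}\ge N/K$, every feasible partition is a $K$-approximation.

The *overlap graph* $H$ has vertex set $\mathbb D$ and joins two DAGs when they share a node. The graph $G(S)$ is weakly connected exactly when $H[S]$ is connected. Hence:

$$\text{a nonempty subset of a valid set is valid if and only if it is connected in } H. \tag{1}$$

The proof of [2, Theorem 2] treats all subsets of a valid set as valid. The following example shows that the difference matters.

**Example 1.** Let $K\ge3$. Take two out-stars with one common leaf and $K-2$ private leaves each. For every private leaf, add a DAG consisting of one arc from that leaf to a new node. The union of all $2K-2$ DAGs is acyclic, and $\mathrm{OPT}=2$.

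Since $H$ is connected, every maximal valid set has size $K$, and so contains both stars. Removing it leaves $K-2$ pairwise disjoint DAGs. Both algorithms of [2] start by choosing a maximal valid set, so any feasible partition they return has $K-1$ groups. Moreover, if $\alpha(K-2)>1$, the sampling algorithm never finds a second group of the size it requires.

### 4.2 Encoding constraints as propagations

All our reductions use one construction. A *scheme* consists of a set $X$ of items, a partition of $X$ into nonempty classes $X_0,\dots,X_p$, and a collection of tests. Items of $X_0$ are called *hubs*.

A *test* is an acyclic directed multigraph with distinct start and end nodes. Each arc $e$ has a class index $i(e)$ and a label $L(e)\subseteq X_{i(e)}$. A set $S\subseteq X$ *triggers* the test if there is a start-to-end path all of whose labels meet $S$. We require that no single item triggers a test. Let $\tau$ be the total number of nodes and arcs in all tests.

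**Lemma 1.** *Fix $\eta\ge0$. From a scheme one can construct a social graph and distinct, weakly connected propagation DAGs $D_x$, $x\in X$, with the following property. For $S\subseteq X$ with $2\le|S|\le K$, the set $\{D_x:x\in S\}$ is valid if and only if*

- *(a) $S$ has at most one item from each class,*
- *(b) $S$ triggers no test, and*
- *(c) $S$ contains a hub.*

*Each DAG has size $O(1+\tau+p+\log|X|)$, and the construction takes $|X|$ times a polynomial in this bound. In a variant of the construction, all DAGs share a node and validity is equivalent to (a) and (b).*

*Proof.* Give the items distinct binary names of length $\ell=\lceil\log_2|X|\rceil$. The social graph has three parts.

1. Take disjoint copies of the tests. Replace each arc $e=(u,v)$ by a path $u\to e^-\to e^0\to e^+\to v$. In each test, add a new *return path* of $\eta+1$ arcs from the end to the start.
2. For each class $i$ and each $j\in\{1,\dots,\ell\}$, add a separate directed cycle $C_{ij}$ of length $\eta+4$. Mark two nonadjacent nodes $\nu^0_{ij},\nu^1_{ij}$ on it.
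3. Add *anchors* $c_0,\dots,c_p$. The anchor $c_0$ has an arc to every other node. For $i\ge1$, the anchor $c_i$ has arcs to all nodes of the cycles $C_{ij}$, and to $e^-,e^0,e^+$ whenever $i(e)=i$.

For $x\in X_i$, let $V_x$ contain

- the anchor $c_i$;
- the nodes $e^-,e^0,e^+$ for every $e$ with $x\in L(e)$;
- for each $j$, all nodes of $C_{ij}$ except $\nu^\beta_{ij}$, where $\beta$ is the $j$th bit of the name of $x$.

If $x$ is a hub, add to $V_x$ all anchors and all nodes of part 1 that are not of the form $e^0$. Let $D_x$ be the subgraph induced by $V_x$. It is weakly connected through $c_i$. The DAGs are distinct, and the size and time bounds are immediate. From now on we identify $x$ with $D_x$.

No directed cycle passes through an anchor. So every directed cycle is either some $C_{ij}$, or a subdivided start-to-end path followed by a return path. All these cycles are longer than $\eta$. Thus $a(G(S))\le\eta$ exactly when $G(S)$ is acyclic.

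Because its marked nodes are nonadjacent, $C_{ij}$ lies in $G(S)$ exactly when $S$ has two items of $X_i$ whose names differ in bit $j$. A cycle of the second kind lies in $G(S)$ exactly when $S$ contains a hub and meets every label on the corresponding path. In particular, each $D_x$ is acyclic, and hence is the DAG of a propagation.

If (a) fails, then $G(S)$ contains some $C_{ij}$. If (a) holds and (c) fails, the DAGs in $S$ are pairwise node-disjoint, so $G(S)$ is disconnected. If (a) and (c) hold, then $G(S)$ is connected through the anchors, and it is acyclic exactly when (b) holds.

For the variant, give every item the additional nodes that were given to hubs. All unions are then connected, and a cycle of the second kind appears exactly when a test is triggered. ∎

Consider a feasible partition of an instance from the main construction. Call a non-hub item *attached* if its group contains a hub. No group has two hubs, and all unattached non-hubs are singletons. Therefore

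$$\text{number of groups}\;=\;N-\text{number of attached items}. \tag{2}$$

### 4.3 Bounding the gain over singletons

Let $\mathbb F$ be the field with $2^b$ elements, viewed also as $\mathbb F_2^b$. A *check of width $d$* is a pair $(\Lambda,B)$, where $\Lambda:\mathbb F^h\to\mathbb F_2^d$ is $\mathbb F_2$-linear and $B\subseteq\mathbb F_2^d$. A vector $w\in\mathbb F^h$ *passes* the check if $\Lambda(w)\notin B$.

**Lemma 2.** *Fix $\eta\ge0$. Let $2^b\ge K>h\ge1$, and let $J$ checks of width at most $d$ be given. One can construct an instance of Problem 1 with $N=K2^b$ such that:*

- *if some vector passes all checks, then $\mathrm{OPT}=2^b$;*
- *otherwise, $\mathrm{OPT}\ge(K-h+1)\,2^b$.*

*The size $m$ is polynomial in $2^K,2^d,J,b$, and the construction takes $N$ times such a polynomial. The same holds with all DAGs sharing a node, if $K-h+1$ is replaced by $K/h$.*

*Proof.* A representation of $\mathbb F$ can be found by exhaustive search in time $2^bb^{O(1)}$. Choose $Z\subseteq\mathbb F$ with $|Z|=K$. The items are the pairs $(z,y)\in Z\times\mathbb F$. There is one class for each $z$, and one of these classes serves as the hubs.

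Fix a set $I=\{z_1,\dots,z_{h+1}\}$ of $h+1$ points of $Z$. By Lagrange interpolation, there are vectors $\mu_1,\dots,\mu_{h+1}\in\mathbb F^h$, depending only on $I$, with the following property. If $w_0+w_1\xi+\dots+w_h\xi^h$ is the polynomial taking value $y_i$ at each $z_i$, then

$$(w_1,\dots,w_h)=\sum_{i=1}^{h+1}y_i\mu_i .$$

We call this the vector *decoded* from the items $(z_i,y_i)$.

We create one test for every such $I$ and every check $(\Lambda,B)$. Its nodes are the start $(0,0)$, the end, and the pairs $(i,u)$ with $1\le i\le h$ and $u$ in the codomain of $\Lambda$. For $1\le i\le h$, each node $(i-1,u)$ has an arc to each node $(i,v)$, with label

$$\{(z_i,y):\ u+\Lambda(y\mu_i)=v\}.$$

Each node $(h,u)$ has an arc to the end, with label

$$\{(z_{h+1},y):\ u+\Lambda(y\mu_{h+1})\in B\}.$$

To trigger the test, a set must have an item $(z_i,y_i)$ for every $i$, so no single item does. Suppose a set has exactly one such item for every $i$. A path from the start whose labels meet the set must then follow the partial sums of $\sum_i\Lambda(y_i\mu_i)$. By linearity, the test is triggered exactly when the decoded vector fails the check.

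The total size of the tests is $\tau=O(2^KJh4^d)$. Apply Lemma 1.

Suppose that $w$ passes all checks. For each $w_0\in\mathbb F$, define

$$S_{w_0}=\{(z,\ w_0+w_1z+\dots+w_hz^h):z\in Z\}.$$

These $2^b$ sets partition the items, and each has exactly one item from every class. Any $h+1$ items of $S_{w_0}$ decode to $w$, so no test is triggered. All the sets are valid, and $\mathrm{OPT}=N/K=2^b$.

Suppose instead that every vector fails some check. Then any $h+1$ items from distinct classes trigger a test, so valid sets have size at most $h$. Each of the $2^b$ hubs has at most $h-1$ attached items. By (2), $\mathrm{OPT}\ge K2^b-(h-1)2^b$.

With the variant of Lemma 1, the first case is unchanged. In the second case valid sets still have size at most $h$, so $\mathrm{OPT}\ge N/h$. ∎

**Theorem 1.** *Fix $\eta\ge0$, and let $g$ be an unbounded computable function with positive integer values. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm for Problem 1 running in time $f(K)(Nm)^{O(1)}$, with $f$ computable, has ratio $K-g(K)$ for all sufficiently large $K$. On instances in which all DAGs share a node, no such algorithm has ratio $K/g(K)$.*

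*Proof.* We use such an algorithm to decide whether an $n$-vertex graph has an $h$-clique, where $h\ge2$. Find the least $K>h$ for which the guarantee applies and $g(K)>h$. This $K$ is a computable function of $h$.

Set $b=\lceil\log_2\max\{n,K\}\rceil$, and identify the vertices with distinct elements of $\mathbb F$. For each pair $1\le i<j\le h$, take the check with $\Lambda(w)=(w_i,w_j)$ in which $B$ consists of all pairs that are not pairs of adjacent vertices. A vector passes all checks exactly when it lists an $h$-clique.

The width is $d=2b$, so $2^d\le4\max\{n,K\}^2$. Lemma 2 therefore builds its instance in time $f'(h)n^{O(1)}$ for a computable $f'$. Since $K-g(K)<K-h+1$, the algorithm distinguishes the two cases of the lemma. For the last assertion, use the variant and $K/g(K)<K/h$. ∎

The last assertion shows that a polynomial-time logarithmic guarantee is impossible, under the same assumption, even when connectedness holds automatically.

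The same lemma also bounds the running time needed for each unit subtracted from $K$.

**Theorem 2.** *Fix $\eta\ge0$, integers $K>h\ge2$, and $\varepsilon>0$. Under SETH, no algorithm for Problem 1 running in time $N^{h-\varepsilon}m^{O(1)}$ has ratio smaller than $K-h+1$.*

*Proof.* Fix $d$ and take a $d$-CNF formula on $n$ variables. We may assume that it has $O(n^d)$ clauses. Set $b=\max\{\lceil n/h\rceil,\lceil\log_2K\rceil\}$, and identify the variables with $n$ of the $hb$ bits of $w\in\mathbb F^h$. Each clause is a check of width at most $d$: the map $\Lambda$ projects onto its variables, and $B$ consists of the assignments that falsify it.

Lemma 2 gives an instance with $N=O(2^{n/h})$ and $m=n^{O(1)}$. The algorithm distinguishes its two cases, and so decides satisfiability in total time

$$\bigl(2^{n/h}+2^{(1-\varepsilon/h)n}\bigr)\,n^{O(1)}.$$

Both $1/h$ and $1-\varepsilon/h$ are smaller than one and independent of $d$. This contradicts SETH. ∎

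### 4.4 Assuming only P ≠ NP

We use three known results. Each holds for every fixed $\delta>0$.

- **(R1)** It is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\delta}$ [16].
- **(R2)** Given a 4-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish the case that it is 2-colorable from the case that every independent set has at most $\delta n$ vertices [9] (see also [14, Section 1]). A set is independent if it contains no hyperedge.
- **(R3)** There is a constant $s=s(\delta)$ for which the following is NP-hard. Given a universe $U$ of size $qs$ and a family of $s$-element subsets, distinguish the case that $q$ members partition $U$ from the case that any $q$ members cover at most $(1-1/\mathrm e+\delta)|U|$ elements. This is Feige's maximum-coverage construction [6, Section 5]; see [7] for the form with constant set size.

**Theorem 3.** *Fix $\eta\ge0$ and $\varepsilon\in(0,1)$.*

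1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for Problem 1 has ratio $K-K^\varepsilon$ for all sufficiently large $K$.*
2. *With $K=N$, it is NP-hard to distinguish $\mathrm{OPT}\le2$ from $\mathrm{OPT}\ge(1-\varepsilon)N$.*
3. *For every sufficiently large fixed $K$, it is NP-hard to approximate Problem 1 within $(1/\mathrm e-\varepsilon)K$.*

*Proof.* In each part we describe a scheme of polynomial size and apply Lemma 1. Every test is a directed path, specified by its labels.

*Part 1.* Take a graph on vertex set $\mathbb Z_n$, and let $2\le K\le n+1$. The hubs are the elements $j\in\mathbb Z_n$. For each $x\in\mathbb Z_n$ there is a further class $Y_x=\{(x,i):1\le i<K\}$, so $N=nK$. For every hub $j$ and edge $\{u,v\}$, add a test with labels $\{j\},Y_{u+j},Y_{v+j}$.

The items $(x,i)$ attached to a hub $j$ have distinct values of $x$, and the vertices $x-j$ form an independent set. Conversely, if $\{u_1,\dots,u_{K-1}\}$ is independent, then the $n$ sets

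$$\{j\}\cup\{(u_i+j,\,i):1\le i<K\},\qquad j\in\mathbb Z_n,$$

form a feasible partition.

Run the supposed algorithm for every $K$ and keep the largest independent set obtained. Let $k$ be the independence number. Values of $k$ below a constant can be handled by exhaustive search, so assume that the guarantee applies at $K=k+1$. That run returns at most $(K-K^\varepsilon)n$ groups. By (2), some hub has at least $K^\varepsilon$ attached items. We thus approximate the maximum independent set within $k^{1-\varepsilon}\le n^{1-\varepsilon}$, and (R1) gives $\mathrm P=\mathrm{NP}$.

*Part 2.* Take a hypergraph from (R2) with $\delta=\varepsilon/2$. Use two hubs, and one singleton class for each vertex. Each hyperedge gives a test labeled by its four vertices.

A 2-coloring yields two valid groups, each consisting of a hub and a color class. In the other case, the items attached to a hub form an independent set. Then (2) gives $\mathrm{OPT}\ge N-2\delta n\ge(1-\varepsilon)N$.

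*Part 3.* We may assume $\varepsilon<1/\mathrm e$. Take an instance of (R3) with $\delta=\varepsilon/2$. For $K>s$, put $t=\lfloor(K-1)/s\rfloor$, so that $K-s\le st\le K-1$. Use $q$ hubs, and one singleton class for each element of $U\times\{1,\dots,t\}$.

Consider every nonempty set $W$ of at most $s+1$ non-hubs whose projection to $U$ lies in no member of the family. For each such $W$, add a test with labels $X_0$ and $\{x\}$, $x\in W$. Since members have size $s$, a hub together with a nonempty set of non-hubs triggers no test exactly when the projection of that set lies in one member.

If $q$ members partition $U$, give each hub all copies of one of them. This shows $\mathrm{OPT}\le q$. In the other case, every feasible partition leaves at least

$$(1/\mathrm e-\delta)\,qst\ \ge\ (1/\mathrm e-\delta)(K-s)\,q$$

non-hubs unattached, and each of them is a group. For large $K$, this exceeds $(1/\mathrm e-\varepsilon)Kq$. ∎

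Part 2 rules out ratio $(1/2-\varepsilon)N$, and the constant $1/2$ is best possible. Indeed, for $N\ge2$ one obtains ratio $N/2$ by returning $\{\mathbb D\}$ if $\mathbb D$ is valid, and singletons otherwise.

## 5 Algorithms

Example 1 shows the danger of committing to a group: it may use up DAGs that other groups need in order to be connected. Our algorithm therefore allows a new group to take DAGs from existing ones.

**A local-search algorithm.** Fix an integer $h$ with $2\le h<K$. We maintain the edge set $F$ of a forest in $H$ whose components are valid and have at most $h+1$ members. The components form a partition into $N-|F|$ groups.

For $S\subseteq\mathbb D$, let $F(S)$ be the set of edges of $F$ with at least one end in $S$. Call $S$ *improving* if it is valid, $|S|\le h+1$, and $|F(S)|<|S|-1$.

> **Algorithm 1** Local-Agony-Partitioning
>
> **Input:** a set $\mathbb D$ of DAGs; integers $K,\eta,h$
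>
> **Output:** a partition of $\mathbb D$ into valid sets
>
> 1. $F\gets\emptyset$, $Q\gets\mathbb D$
> 2. **while** $Q\ne\emptyset$ **do**
> 3. &emsp;remove a DAG $D$ from $Q$
> 4. &emsp;**if** some improving set $S$ contains $D$ **then**
> 5. &emsp;&emsp;add to $Q$ the members of $S$ and the ends of all edges in $F(S)$
> 6. &emsp;&emsp;delete $F(S)$ from $F$ and insert a spanning tree of $H[S]$
> 7. **return** the components of $(\mathbb D,F)$

**Theorem 4.** *Algorithm 1 runs in time $N^{h+1}(hm)^{O(1)}$ and approximates Problem 1 within*

$$K-\max\left\{\frac h2,\ \frac{hK}{K+2h}\right\}.$$

*Proof.* Line 6 makes $S$ a component. Every other component is a connected subset of an old one, so it is valid by (1). Each execution of Line 6 increases $|F|$, so there are fewer than $N$ executions and the algorithm terminates. The running time is bounded after this proof.

At the start of each iteration, every improving set meets $Q$. This holds initially, and it is preserved when no improving set contains $D$. If a move is made, consider a set $S'$ that avoids all DAGs listed in Line 5. Then $S'$ does not contain $D$, and $F(S')$ is unchanged. If $S'$ is improving now, it was improving before, and it still meets $Q$. Hence no improving set exists at termination.

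Let $\deg(D)$ be the degree of $D$ in the final forest, and write $\deg(S)=\sum_{D\in S}\deg(D)$. Then

$$\deg(S)\ge|F(S)|\ge|S|-1\qquad\text{for every valid } S \text{ with } |S|\le h+1. \tag{3}$$

Fix an optimal partition. We let each edge of $F$ distribute a charge of at most one between its ends. If $\chi(O)$ is the total charge received by an optimal group $O$, then

$$N-|F|\le\sum_O\bigl(|O|-\chi(O)\bigr).$$

It therefore suffices to bound each summand by the claimed ratio. We use two charging rules.

*The term $h/2$.* Each edge gives $1/2$ to each end. An optimal group $O$ of size $s$ has a connected subset of size $\min\{s,h+1\}$. By (1) and (3), $\deg(O)\ge\min\{s-1,h\}$. Hence

$$s-\chi(O)\le s-\tfrac12\min\{s-1,h\}\le K-\tfrac h2,$$

because the middle expression increases with $s$, and $h\le K-1$.

*The term $\gamma=hK/(K+2h)$.* If $K<2h$, then $\gamma<h/2$ and we are done. Otherwise, put $\lambda=K/(K+2h)\ge1/2$.

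All degrees are at most $h$. Call a DAG *full* if its degree equals $h$. The component of a full DAG is a star whose other members have degree $1<h$, so no edge of $F$ joins two full DAGs. Let each edge give $\lambda$ to a full end and $1-\lambda$ to each end that is not full. It gives out at most one in total.

Let $O$ be an optimal group of size $s$. If $s=1$, then $s-\chi(O)\le1\le K-\gamma$. If $O$ has a full member, then $\chi(O)\ge\lambda h=\gamma$, so again $s-\chi(O)\le K-\gamma$.

In the remaining case, $s\ge2$ and $O$ has no full member. By (1) and (3), no two members of $O$ of degree zero are adjacent in $H$. Since $H[O]$ is connected, each of them has an $H$-neighbor in $O$ of positive degree.

A member of degree $d$, where $1\le d<h$, has at most $d$ such degree-zero neighbors in $O$. Otherwise, it and $d+1$ of them would form a valid set of size $d+2\le h+1$ and total degree $d$, contradicting (3). It follows that

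$$s\le\sum_{D\in O,\ \deg(D)>0}\bigl(1+\deg(D)\bigr)\le2\deg(O).$$

Thus $\chi(O)\ge(1-\lambda)s/2=\gamma s/K$, and $s-\chi(O)\le s(1-\gamma/K)\le K-\gamma$. ∎

**Time complexity.** A move deletes at most $h-1$ edges, each with at most one end outside $S$. So Line 5 adds at most $2h$ DAGs to $Q$, and there are at most $(2h+1)N$ iterations. Each iteration examines at most $N^h$ sets. Examining one set requires counting its incident forest edges, and testing connectedness and agony on a graph of size at most $(h+1)m$. The total time is $N^{h+1}(hm)^{O(1)}$.

**Choice of the parameter.** Three settings of $h$ correspond to the lower bounds of Section 4.

- For a constant integer $c\ge1$, take $h=2c$. This gives ratio $K-c$ in polynomial time for all $K>2c$. By Theorem 1, $c$ cannot be replaced by any unbounded computable function of $K$, unless $\mathrm{FPT}=\mathrm{W}[1]$.
- For $K\ge2h^2$, the ratio is at most $K-h+2h^2/(K+2h)<K-h+1$. It is reached with exponent $h+1$, and Theorem 2 excludes every exponent below $h$ under SETH.
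- For fixed $K\ge3$, take $h=K-1$. This gives ratio $(K+1)/2$ in polynomial time. By Theorem 3, for large $K$ this is within a factor $\mathrm e/2+o(1)$ of the best possible, unless $\mathrm P=\mathrm{NP}$.

## 6 Conclusions

Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, a polynomial-time algorithm for Agony-bounded Partitioning can improve the trivial ratio $K$ by any additive constant, and by no more. In terms of the number of traces, the threshold is $(1/2-o(1))N$, assuming $\mathrm P\ne\mathrm{NP}$. Both statements hold for every fixed agony threshold, so substantially better guarantees require assumptions on the propagation data.

Two gaps remain. Under SETH and for $K\ge2h^2$, the best exponent of $N$ for beating ratio $K-h+1$ lies between $h$ and $h+1$. If $K$ is fixed and the exponent may depend on it, the best ratio lies between $(1/\mathrm e-o(1))K$ and $(K+1)/2$.

## References

[1] A. Adamaszek and A. Popa. Algorithmic and hardness results for the colorful components problems. arXiv:1311.1298, 2013.

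[2] F. Bonchi, F. Gullo, B. Mishra, and D. Ramazzotti. Probabilistic causal analysis of social influence. In *CIKM*, 2018. arXiv:1808.02129.

[3] T.-L. Breitkopf, V. Froese, A. Herrmann, and P. Kunz. Parameterized complexity of temporal agony. arXiv:2608.20077, 2026.

[4] B. Bukh, Karthik C. S., and B. Narayanan. Applications of random algebraic constructions to hardness of approximation. arXiv:2111.05518, 2021.

[5] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[6] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 45(4):634–652, 1998.

[7] U. Feige and J. Vondrák. The submodular welfare problem with demand queries. *Theory of Computing*, 6:247–290, 2010.

[8] M. Gupte, P. Shankar, J. Li, S. Muthukrishnan, and L. Iftode. Finding hierarchy in directed online social networks. In *WWW*, pages 557–566, 2011.

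[9] J. Holmerin. Vertex cover on 4-regular hyper-graphs is hard to approximate within 2 − ε. In *STOC*, 2002.

[10] C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every t of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM J. Discrete Math.*, 2(1):68–72, 1989.

[11] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *JCSS*, 62(2):367–375, 2001.

[12] B. Lin. The parameterized complexity of the k-biclique problem. *JACM*, 65(5), 2018.

[13] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *JCSS*, 79(1):144–151, 2013. arXiv:1711.03886.

[14] R. Saket. Hardness of finding independent sets in 2-colorable hypergraphs and of satisfiable CSPs. arXiv:1312.2915, 2013.

[15] N. Tatti. Faster way to agony: Discovering hierarchies in directed graphs. In *ECML PKDD*, pages 163–178, 2014.

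[16] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
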